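# Minimax Sample Complexity for Linear Constrained MDPs with an Adaptively Queried Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of generative-model samples needed to solve a $\gamma$-discounted linear constrained Markov decision process (CMDP). Let $d$ be the feature dimension, $H=1/(1-\gamma)$ the effective horizon and $\zeta$ the Slater constant. We show that $\tilde O(d^2H^3/\varepsilon^2)$ samples suffice under (i) relaxed feasibility and $\tilde O(d^2H^5/(\varepsilon^2\zeta^2))$ samples suffice under (ii) strict feasibility. Both bounds improve those of Liu, Yang and Vaswani (2025) by a factor of $H$ and match the lower bounds. They hold for every $\varepsilon\in(0,H]$, need no knowledge of $\zeta$, and do not depend on the number of constraints. For one constraint and $\varepsilon\le\sqrt H$, we attain them in polynomial time given an optimal-design oracle. Finally, we prove that algorithms that fix their queries in advance need $\Omega(d^2H^4/\varepsilon^2)$ and $\Omega(d^2H^6/(\varepsilon^2\zeta^2))$ samples once $d\gtrsim\log H$. The improvement therefore requires adaptive data collection.

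## 1 Introduction

Constrained Markov decision processes (Altman, 1999) model agents that must earn reward while meeting requirements on safety or resource use. A generative model, which samples a transition from any requested state-action pair, isolates the statistical cost of solving them. For tabular CMDPs, Vaswani et al. (2022) determined this cost both when small constraint violations are allowed and when they are forbidden. Recent work treats online tabular CMDPs (Liu, Li and Yang, 2026) and factored CMDPs (arXiv:2612.09261).

Linear MDPs (Jin et al., 2020) allow large state spaces. Without constraints they require $\Omega(d^2H^3/\varepsilon^2)$ samples (Weisz et al., 2022), and variance-weighted regression attains this rate for $\varepsilon\le 1/H$ (Kitamura et al., 2023).

The closest work to ours is Liu, Yang and Vaswani (2025), abbreviated LYV. For linear CMDPs with one constraint, known $\zeta$ and $\varepsilon\le1$, they obtain $\tilde O(d^2H^4/\varepsilon^2)$ samples under relaxed feasibility and $\tilde O(d^2H^6/(\varepsilon^2\zeta^2))$ under strict feasibility. They also prove a strict-feasibility lower bound of $\Omega(d^2H^5/(\varepsilon^2\zeta^2))$ and leave the factor $H$ open. Their obstacle is that a variance-weighted design depends on the reward, which changes with the Lagrange multiplier. We know of no later improvement to these bounds. Our contributions are as follows.

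**(1) A framework that adapts to the Slater constant.** In Section 3 we reduce both objectives to polylogarithmically many approximate feasibility problems.

**(2) One buffer for all rewards.** In Sections 4.1 and 4.2 we collect $\tilde O(d^2H^3/\varepsilon^2)$ samples that yield an $\varepsilon$-optimal policy for every linear reward simultaneously. The buffer consists of whole trajectories, and no variances are estimated.

**(3) Minimax upper bounds.** Theorem 6 closes the gap in $H$ for all accuracies and any number of constraints. Theorem 7 gives a polynomial-time algorithm in a range that contains the whole setting of LYV.

**(4) Lower bounds.** Theorem 8 shows that no algorithm with a pre-selected buffer, and hence no instantiation of the LYV framework, can improve on the LYV rates beyond logarithms. It also extends their lower bound from small constant $\varepsilon$ and $\zeta$ to values of order $H$.

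## 2 Problem Formulation

A CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. We write $z=(s,a)$ and $PV(z)=\int V\,dP(\cdot\mid z)$. The reward $r$ and the constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds are $b\in[0,H]^m$. Everything except $P$ is known. A query to the generative model at $z$ returns an independent draw from $P(\cdot\mid z)$.

**Assumption 1 (Linear CMDP).** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ has a compact range that spans $\mathbb R^d$. There is a vector $\mu$ of finite signed measures with $P(\cdot\mid z)=\langle\phi(z),\mu\rangle$. The functions $r,c_1,\dots,c_m$ belong to $\mathcal L:=\{\langle\phi,\theta\rangle:\theta\in\mathbb R^d\}$.

Thus $PV\in\mathcal L$ for every bounded measurable $V$. In particular, $1=P1\in\mathcal L$.

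Policies may be randomized and history-dependent. They include *mixtures*, which draw one component policy at time zero. For a bounded reward $f$, let $V_f^\pi$ be the discounted value of $\pi$, and let $V_f^*,Q_f^*$ be the unconstrained optimal value functions. Put $c_0:=r$ and $\mathbf V^\pi:=(V^\pi_{c_i}(\rho))_{i=0}^m$. Vector inequalities and additions of scalars are coordinatewise.

We assume that a feasible policy exists, and define
$$\mathrm{OPT}:=\sup\{V_r^\pi(\rho):V^\pi_{c_i}(\rho)\ge b_i\text{ for all }i\ge1\},\qquad \zeta:=\sup_\pi\min_{i\ge1}\big(V_{c_i}^\pi(\rho)-b_i\big).$$
For $\varepsilon\in(0,H]$ we consider two objectives.

**Relaxed feasibility:** return $\bar\pi$ with $\mathbf V^{\bar\pi}\ge(\mathrm{OPT}-\varepsilon,\ b-\varepsilon)$.

**Strict feasibility** (when $\zeta>0$)**:** return $\bar\pi$ with $\mathbf V^{\bar\pi}\ge(\mathrm{OPT}-\varepsilon,\ b)$.

Our strict-feasibility bounds adapt to the margin
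$$\kappa:=\sup\{t:\ \mathbf V^\pi\ge(\mathrm{OPT}-\varepsilon,\ b)+t\ \text{ for some }\pi\}.$$
It satisfies
$$\frac{\varepsilon\zeta}{2H}\le\kappa\le\varepsilon. \tag{1}$$
The upper bound holds because a policy with positive margin is feasible. For the lower bound, mix a nearly optimal feasible policy with one nearly attaining $\zeta$, giving the latter weight $\varepsilon/(2H)$.

The notation $\tilde O$ hides polylogarithmic factors in $d$, $H$, $1/\delta$ and the inverse accuracy. It hides no dependence on $m$, $|\mathcal S|$ or $|\mathcal A|$.

## 3 A Generic Framework Based on a Feasibility Oracle

The framework accesses the CMDP through one oracle.

**Assumption 2 (Feasibility oracle).** Given $\mathbf y\in\mathbb R^{m+1}$, $\Delta\in(0,H]$ and a failure probability, $\texttt{Reach}(\mathbf y,\Delta)$ returns a policy or FAIL. Except with that probability:

- a returned policy $\pi$ satisfies $\mathbf V^\pi\ge\mathbf y-\Delta$;
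- FAIL is returned only if no policy satisfies $\mathbf V^\pi\ge\mathbf y$.

**Algorithm 1 (CMDP framework).** The $j$-th oracle call uses fresh samples and failure probability $\delta/(2j^2)$.

$\texttt{Relaxed}(\Delta)$:

1. Set $v_-=0$, $v_+=H$ and $\pi=\texttt{Reach}((0,b),\Delta)$.
2. While $v_+-v_->\Delta$, call $\texttt{Reach}((v,b),\Delta)$ with $v=(v_-+v_+)/2$. If it returns a policy, store it as $\pi$ and set $v_-=v$. Otherwise set $v_+=v$.
3. Return $(\pi,v_+)$.

$\texttt{Strict}(\varepsilon)$: for $\Delta=\varepsilon/2,\varepsilon/4,\dots$,

1. Obtain $v_+$ from $\texttt{Relaxed}(\Delta)$.
2. If $\texttt{Reach}((v_+-\varepsilon,b)+\Delta,\ \Delta)$ returns a policy, output it and stop.

The following meta-theorem is proved in Appendix A.

**Theorem 1.** *Under Assumption 2, each of the following holds with probability at least $1-\delta$.*

1. *$\texttt{Relaxed}(\varepsilon/2)$ achieves relaxed feasibility with $O(\log(2H/\varepsilon))$ oracle calls.*
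2. *If $\zeta>0$, then $\texttt{Strict}(\varepsilon)$ achieves strict feasibility with $O(\log^2(2H/\kappa))$ calls, all with $\Delta\ge\kappa/8$.*

## 4 Instantiating the Framework for Linear CMDPs

We first construct a buffer, then an MDP solver that uses it, and finally the feasibility oracle. The lemmas are proved in Appendix B.

### 4.1 Data Collection via Adaptive Rollouts

Fix an accuracy $\tau\in(0,H]$. Let $J=O(d\log(2dH))$ be the least positive integer with $2^J>(1+100JH^2)^d$. Set
$$\alpha=\frac{\tau}{280H},\qquad \eta=\frac{\alpha}{14H\sqrt J},\qquad \iota=4d\ln\frac3\eta+J\ln5+\ln\frac1\delta,\qquad n=\Big\lceil\frac{\iota}{\alpha^2}\Big\rceil,\qquad h=\lceil H\rceil .$$

**Candidates.** A *candidate* is a pair $q=(x,w)\in\mathcal L^2$ with $w\ge0$ and $|x|+w\le1$. It proposes $Q_q:=|x|+w$ as the optimal action-value function for the reward $|x|$. Let $V_q(s)=\max_aQ_q(s,a)$, and let $\pi_q$ be greedy for $Q_q$. The temporal-difference error and the Bellman residual of $q$ are
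$$e_q(z,s'):=w(z)-\gamma V_q(s'),\qquad g_q:=w-\gamma PV_q\in\mathcal L .$$
Both take values in $[-1,1]$.

**Buffers.** A *batch* $B$ consists of $n$ rollouts of $h$ transitions each. For a function $F(z,s')$, put
$$B[F]:=\frac1n\sum_{\text{rollouts}}\ \sum_{t=0}^{h-1}\gamma^tF(z_t,s_{t+1}).$$
A *buffer* is a list $\mathcal B=(B_1,\dots,B_j)$, and $\mathcal B[F]:=(B_1[F],\dots,B_j[F])$. Writing $\bar u$ for the function $u$ clipped to $[-1,1]$, define
$$\|y\|_{\mathcal B}:=\big\|\mathcal B[\,|y|\,]\big\|_2,\qquad \mathrm{Res}_{\mathcal B}(q):=\max_{u\in\mathcal L,\ \|u\|_\infty\le1/\eta}\big\|\mathcal B[\bar u\,e_q]\big\|_2 .$$
Both are zero for the empty buffer. The statistic $\mathrm{Res}_{\mathcal B}(q)$ is computable from the data and estimates $\|g_q\|_{\mathcal B}$. We call $q$ *consistent* if $\mathrm{Res}_{\mathcal B}(q)\le7\alpha$.

**Algorithm 2 ($\texttt{DataCollection}$).** Start with an empty buffer $\mathcal B$ and repeat at most $J$ times:

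1. Find a consistent candidate $q=(x,w)$ with $\max_zQ_q(z)=1$ and $\|x\|_{\mathcal B}\le0.1$. If there is none, stop.
2. Append a batch whose rollouts start at a maximizer $z_0$ of $Q_q$ and then follow $\pi_q$.

Step 1 looks for a reward that is almost invisible in the buffer, although the data allow some policy to collect a lot of it. The algorithm uses at most $Jnh=\tilde O(d^2H^3/\tau^2)$ samples.

**Lemma 2.** *With probability at least $1-\delta$, every buffer $\mathcal B$ formed during Algorithm 2 and every candidate $q$ satisfy*
$$\big|\mathrm{Res}_{\mathcal B}(q)-\|g_q\|_{\mathcal B}\big|\le\alpha\big(6+4\,\mathrm{Res}_{\mathcal B}(q)\big). \tag{2}$$
*In particular, every candidate with $g_q=0$ is consistent, and every consistent candidate has $\|g_q\|_{\mathcal B}\le14\alpha$.*

For a bounded function $y$, define the norm
$$\|y\|_\star:=\sup_zQ^*_{|y|}(z)=\sup_{z,\pi}\ \mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t|y(z_t)|\ \Big|\ z_0=z\Big]\le H\|y\|_\infty .$$

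**Lemma 3.** *On the event of Lemma 2, the final buffer satisfies $\|y\|_\star\le10\|y\|_{\mathcal B}$ for every $y\in\mathcal L$.*

**Remark.** Eliminating candidates by average Bellman errors originates in OLIVE (Jiang et al., 2017). Its reward-free use is due to Chen et al. (2022), and sum-of-squares constraints analyzed by an elliptical potential appear in Du et al. (2021). Zanette and Wainwright (2022) use test functions for Bellman residuals. The sharp rate here comes from treating each trajectory as one measurement. The test function $u=1-w$ then bounds the noise of all other tests, even for incorrect candidates. This is Lemma 9, a pathwise form of the total-variance argument of Azar et al. (2013).

### 4.2 Instantiating the MDP Solver: Residual Minimization

Given $f\in\mathcal L$ with $0\le f\le1$, the procedure $\texttt{MDP-Solver}(f,\mathcal B)$ minimizes $\mathrm{Res}_{\mathcal B}(q)$ over candidates of the form $q=(f/H,w)$ and returns $\pi_q$. It draws no samples.

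**Lemma 4.** *On the event of Lemma 2, simultaneously for all such $f$, the returned policy satisfies $V_f^{\pi_q}\ge V_f^*-\tau$ at every state.*

In particular, $f$ may depend on the buffer.

### 4.3 Instantiating the Feasibility Oracle: Multiplicative Weights

We follow the game-theoretic approach of Syed and Schapire (2007) and the reward-free reduction of Miryoosefi and Jin (2022). One fresh rollout per iteration suffices for policy evaluation.

**Algorithm 3 ($\texttt{Reach}(\mathbf y,\Delta)$).** Let $\tau=\Delta/7$.

1. If some $y_i>H$, return FAIL. Replace negative coordinates of $\mathbf y$ by zero.
2. Using a $(\tau/H)$-net, split $c_0,\dots,c_m$ into at most $(1+2H/\tau)^d$ groups of sup-norm diameter at most $2\tau/H$. From each group keep an index with the largest $y_i$. Call the set of kept indices $I$.
3. Obtain $\mathcal B$ from Algorithm 2 with accuracy $\tau$ and failure probability $\delta/2$.
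4. Set $K=\lceil2H^2\tau^{-2}\ln(4(|I|+1)/\delta)\rceil$. For $k=1,\dots,K$:
   - Let $\lambda_k$ be the distribution on $I$ with $\lambda_{k,i}\propto\exp\big(-H^{-1}\sqrt{2\ln|I|/K}\,\sum_{j<k}\ell_{j,i}\big)$.
   - Let $\pi_k=\texttt{MDP-Solver}(\sum_i\lambda_{k,i}c_i,\mathcal B)$.
   - Roll out $\pi_k$ from $\rho$ for $\lceil H\ln(H/\tau)\rceil$ steps. Let $\ell_{k,i}$ be the observed discounted sum of $c_i$, minus $y_i$.
5. If $\frac1K\sum_k\ell_{k,i}\ge-4\tau$ for all $i\in I$, return the uniform mixture of $\pi_1,\dots,\pi_K$. Otherwise return FAIL.

**Lemma 5.** *Algorithm 3 satisfies Assumption 2 with failure probability $\delta$ and uses $\tilde O(d^2H^3/\Delta^2)$ samples.*

### 4.4 Putting the Pieces Together

Theorem 1, Lemma 5 and (1) give our main result.

**Theorem 6.** *Let Assumption 1 hold, with any number $m$ of constraints. Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 with the oracle of Algorithm 3 returns a mixture policy meeting the chosen objective, using*
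$$\tilde O\Big(\frac{d^2H^3}{\varepsilon^2}\Big)\text{ samples}\qquad\textbf{(relaxed feasibility)},$$
$$\tilde O\Big(\frac{d^2H^3}{\kappa^2}\Big)\le\tilde O\Big(\frac{d^2H^5}{\varepsilon^2\zeta^2}\Big)\text{ samples}\qquad\textbf{(strict feasibility)}.$$
*The algorithm is given neither $\zeta$ nor $\kappa$. The relaxed guarantee also holds when $\zeta=0$.*

The searches over candidates are nonconvex, and we do not claim that they run in polynomial time. With one constraint they can be avoided. We use the design oracle of LYV, applied to rescaled features as in Kitamura et al. (2023), who show that such designs exist.

**Assumption 3 (Optimal design).** Let $\sigma(z)>0$ be a continuous function of $\phi(z)$, and let $\tilde\phi=\phi/\sigma$. An oracle returns a distribution $\tilde\rho$ on $\tilde O(d)$ pairs such that $G=\sum_z\tilde\rho(z)\tilde\phi(z)\tilde\phi(z)^\top$ satisfies $\max_z\tilde\phi(z)^\top G^{-1}\tilde\phi(z)\le2d$.

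**Theorem 7.** *Let Assumptions 1 and 3 hold, with $m=1$ and $\varepsilon\le\sqrt H$. Then the guarantees of Theorem 6 are attained by an algorithm that makes polylogarithmically many calls to the design oracle and otherwise runs in time polynomial in $|\mathcal A|$ and its sample bound. Its output is a mixture of at most two stationary deterministic policies.*

The proof is in Appendix C.

### 4.5 Lower Bounds

An algorithm is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer. Its queries may depend on all known quantities, including $\zeta$.

**Theorem 8.** *Let $H\ge8$, $d\ge7$, $0<\varepsilon\le H/800$ and $0<\zeta\le H/12$. Suppose an algorithm meets its objective within $N$ queries, with probability at least $7/8$, on every $d$-dimensional linear CMDP with one constraint. In the strict case it need only do so on instances with Slater constant $\zeta$. Then $N$ obeys the following bounds, with absolute constants.*

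| | Relaxed feasibility | Strict feasibility |
|---|---|---|
| Any algorithm | $\Omega(d^2H^3/\varepsilon^2)$ | $\Omega(d^2H^5/(\varepsilon^2\zeta^2))$ |
| Non-adaptive, if $d\ge16\ln H+7$ | $\Omega(d^2H^4/\varepsilon^2)$ | $\Omega(d^2H^6/(\varepsilon^2\zeta^2))$ |

The proof is in Appendix D. The rates in the first row are those of Weisz et al. (2022) and LYV. They show that Theorems 6 and 7 are minimax optimal up to logarithms. The second row is new.

### 4.6 Discussion

**Why adaptivity saves a factor of $H$.** At a single state-action pair, the next-state value can have variance of order $H^2$. Along a trajectory of any policy, the expected discounted sum of the variances of an optimal value function is only $O(H^2)$. A rollout therefore supplies $H$ transitions with average variance $O(H)$, whichever reward is chosen later. In our hard instance, a fixed design cannot locate these transitions.

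**Comparing with reward-free and horizon-free methods.** In the harder online episodic model, Wagenmaker et al. (2022) learn all linear rewards from $\tilde O(d^2H^5/\varepsilon^2)$ episodes. Zhang et al. (2024) obtain regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ over $K$ episodes when total rewards are at most one. The first result is sharp in the dimension and the second in the horizon. With a generative model, Lemma 4 is sharp in both.

## 5 Conclusion

Up to logarithms, the minimax sample complexity of linear CMDPs with a generative model is $d^2H^3/\varepsilon^2$ under relaxed feasibility and $d^2H^5/(\varepsilon^2\zeta^2)$ under strict feasibility, for any number of constraints. Fixing the queries in advance costs a further factor of $H$. We leave open whether the optimal rates are attainable in polynomial time with many constraints or with $\varepsilon>\sqrt H$.

# Supplementary Material

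## A Proof of Theorem 1

Since $\sum_j\delta/(2j^2)<\delta$, we may assume that every oracle call is correct.

In $\texttt{Relaxed}(\Delta)$, the first call returns a policy because the CMDP is feasible. The loop preserves $v_+\ge\mathrm{OPT}$ and $\mathbf V^\pi\ge(v_-,b)-\Delta$. After $1+\lceil\log_2(H/\Delta)\rceil$ calls it ends with
$$v_+\ge\mathrm{OPT},\qquad \mathbf V^\pi\ge(v_+-2\Delta,\ b-\Delta). \tag{3}$$
This proves part 1.

Any output of $\texttt{Strict}$ has value vector at least $(v_+-\varepsilon,b)\ge(\mathrm{OPT}-\varepsilon,b)$. It remains to show that the procedure stops once $\Delta<\kappa/4$.

For such $\Delta$, some policy has value vector at least $(\mathrm{OPT}-\varepsilon,b)+4\Delta$. Its equal mixture with the policy in (3) has value vector at least
$$\Big(\frac{v_++\mathrm{OPT}-\varepsilon}{2}+\Delta,\ \ b+\frac32\Delta\Big).$$
The mixture is feasible, so its first coordinate is at most $\mathrm{OPT}$. Hence $\mathrm{OPT}\ge v_+-\varepsilon$. Substituting this into the display shows that the mixture attains $(v_+-\varepsilon,b)+\Delta$, so the oracle returns a policy.

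Since $\kappa\le\varepsilon$, every accuracy used is at least $\kappa/8$. The bound on the number of calls follows. ∎

## B Proofs for Section 4

### B.1 A Pathwise Total-Variance Inequality

**Lemma 9.** *For every candidate $q=(x,w)$, every $T\ge1$ and every sequence $z_t=(s_t,a_t)$,*
$$\sum_{t<T}\gamma^t\Big[e_q(z_t,s_{t+1})^2+2\big(1-w(z_t)\big)e_q(z_t,s_{t+1})\Big]\le1 .$$
*Consequently, every batch $B$ of a buffer $\mathcal B$ satisfies $B[e_q^2]\le1+2\,\mathrm{Res}_{\mathcal B}(q)$.*

*Proof.* The function $\psi(v)=1-(1-v)^2$ is increasing and concave on $[0,1]$, with $\psi(0)=0$. Abbreviate $w_t=w(z_t)$, $V_t=V_q(s_t)$ and $e_t=w_t-\gamma V_{t+1}$. Since $0\le w_t\le V_t\le1$,
$$e_t^2+2(1-w_t)e_t=\psi(w_t)-\psi(\gamma V_{t+1})\le\psi(V_t)-\gamma\psi(V_{t+1}).$$
Multiply by $\gamma^t$ and sum. The right side telescopes to at most $\psi(V_0)\le1$.

For the second claim, $u=1-w$ lies in $\mathcal L$ and takes values in $[0,1]$. Therefore $|B[(1-w)e_q]|\le\mathrm{Res}_{\mathcal B}(q)$. ∎

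### B.2 Proof of Lemma 2 (Estimating the Residual)

We pad all vectors $\mathcal B[F]$ with zeros to length $J$. Note that $|B[F]|\le H\|F\|_\infty$ and $\|\mathcal B[F]\|_2\le H\sqrt J\|F\|_\infty$.

**Step 1: a fixed test.** Fix a candidate $q$, a function $u\in\mathcal L$ and a unit vector $\nu\in\mathbb R^J$. Number the queries in the order they are made. If query $i$ is step $t$ of a rollout in batch $j$ and produces the transition $(z,s')$, set
$$Y_i=\alpha\,\nu_j\gamma^t\,\bar u(z)\,e_q(z,s').$$
Let $\mathbb E_i$ condition on everything before $s'$ is drawn. Then $\mathbb E_iY_i=\alpha\nu_j\gamma^t\bar u(z)g_q(z)$ and $|Y_i|\le1/2$. The inequality $\exp(-y-y^2)\le1-y$, valid for $|y|\le1/2$, gives
$$\mathbb E_i\exp\big(\mathbb E_iY_i-Y_i-Y_i^2\big)\le\exp(\mathbb E_iY_i)(1-\mathbb E_iY_i)\le1 .$$
By Ville's maximal inequality, with probability at least $1-\exp(-\iota)$, we have $\sum_i(\mathbb E_iY_i-Y_i)\le\sum_iY_i^2+\iota$ at all times. Divide by $\alpha n$ and use $n\ge\iota/\alpha^2$. Every buffer formed then satisfies
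$$\big\langle\nu,\ \mathcal B[\bar u(g_q-e_q)]\big\rangle\le\alpha\Big(1+\max_jB_j[e_q^2]\Big).$$

**Step 2: all tests.** By Fact (a) of Appendix E, we can fix in advance:

- an $\eta$-net of the candidates, in the sup norm on both components, of size at most $(3/\eta)^{2d}$;
- an $\eta$-net of $\{u\in\mathcal L:\|u\|_\infty\le1/\eta\}$ of size at most $(3/\eta)^{2d}$;
- a $\frac12$-net of the unit sphere of $\mathbb R^J$ of size at most $5^J$.

By a union bound and the choice of $\iota$, with probability at least $1-\delta$ all net points $(q,u)$ satisfy
$$\|\mathcal B[\bar u(g_q-e_q)]\|_2\le2\alpha\Big(1+\max_jB_j[e_q^2]\Big).$$
Moving each of $x,w,u$ by at most $\eta$ changes $e_q$ and $g_q$ by at most $3\eta$. It therefore changes $\bar u(g_q-e_q)$ by at most $8\eta$ and $e_q^2$ by at most $6\eta$. Passing to arbitrary $(q,u)$ costs at most $8\eta H\sqrt J+12\alpha\eta H\le\alpha$. With Lemma 9, we obtain for all $q$ and all admissible $u$
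$$\|\mathcal B[\bar u(g_q-e_q)]\|_2\le\alpha\Big(3+2\max_jB_j[e_q^2]\Big)\le\alpha\big(5+4\,\mathrm{Res}_{\mathcal B}(q)\big). \tag{4}$$

**Step 3: the tests recover the norm.** Every $u$ satisfies $\|\mathcal B[\bar ug_q]\|_2\le\|g_q\|_{\mathcal B}$. The choice $u=g_q/\eta$ is admissible and gives $0\le|g_q|-\bar ug_q\le\eta$. Hence $\max_u\|\mathcal B[\bar ug_q]\|_2$ is within $\eta H\sqrt J\le\alpha$ of $\|g_q\|_{\mathcal B}$. Together with (4), this proves (2).

Finally, recall that $\alpha\le1/280$. If $g_q=0$, then $\mathrm{Res}_{\mathcal B}(q)\le6\alpha/(1-4\alpha)\le7\alpha$. If $\mathrm{Res}_{\mathcal B}(q)\le7\alpha$, then $\|g_q\|_{\mathcal B}\le13\alpha+28\alpha^2\le14\alpha$. ∎

### B.3 Proof of Lemma 3 (Coverage)

Let $\mathcal B_j$ be the buffer after $j$ batches.

**Step 1: each batch exposes a new direction.** Let $q=(x,w)$ be the candidate that generated $B_j$. Its rollouts have $Q_q(z_0)=1$ and act greedily. Since $|x(z)|+e_q(z,s')=Q_q(z)-\gamma V_q(s')$, telescoping gives
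$$B_j[|x|]+B_j[e_q]\ge1-\gamma^h>0.6 .$$
If $B_j[|x|]\ge0.2$, put $y_j=x$. Otherwise, the test $u=1$ shows that $\mathrm{Res}_{\mathcal B_j}(q)\ge0.4$. Then (2) gives $\|g_q\|_{\mathcal B_j}\ge0.4(1-4\alpha)-6\alpha\ge0.2$, and we put $y_j=g_q$.

When $q$ was selected, it had $\|x\|_{\mathcal B_{j-1}}\le0.1$ and $\|g_q\|_{\mathcal B_{j-1}}\le14\alpha\le0.1$. In both cases, therefore, $y_j\in\mathcal L$ satisfies
$$\|y_j\|_\infty\le1,\qquad\|y_j\|^2_{\mathcal B_{j-1}}\le0.01,\qquad B_j[|y_j|]^2=\|y_j\|_{\mathcal B_j}^2-\|y_j\|_{\mathcal B_{j-1}}^2\ge0.03. \tag{5}$$

**Step 2: fewer than $J$ batches are collected.** By Fact (b), identify $\mathcal L$ with $\mathbb R^d$ so that the Euclidean norm satisfies $\|y\|_\infty\le\|y\|_2\le\sqrt d\,\|y\|_\infty$. Here $\|y\|_\infty$ remains the supremum over state-action pairs.

Define $v_j\in\mathbb R^d$ by $\langle v_j,y\rangle=B_j[\operatorname{sign}(y_j)\,y]$. Then $|\langle v_j,y\rangle|\le B_j[|y|]$ for all $y$, and so $\|v_j\|_2\le H$. Let
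$$\Lambda_j=\frac{1}{100d}I_d+\sum_{i\le j}v_iv_i^\top .$$
By (5), $y_j^\top\Lambda_{j-1}y_j\le0.02$ and $\langle v_j,y_j\rangle^2\ge0.03$. Cauchy–Schwarz gives $v_j^\top\Lambda_{j-1}^{-1}v_j\ge1$, so $\det\Lambda_j\ge2\det\Lambda_{j-1}$. Bounding the determinant by the trace yields
$$2^j\le\det(100d\,\Lambda_j)\le(1+100jH^2)^d .$$
This fails for $j=J$. Thus Algorithm 2 stops because its step 1 finds no candidate.

**Step 3: coverage.** Let $y\in\mathcal L$ have $\|y\|_\star=1$, and set $q=(y,\gamma PV^*_{|y|})$. Then $Q_q=Q^*_{|y|}$, so $q$ is a candidate with $g_q=0$. It is consistent by Lemma 2. The supremum of $Q_q$ equals $1$, and it is attained because the range of $\phi$ is compact. Since the algorithm stopped, $\|y\|_{\mathcal B}>0.1$. The lemma follows by homogeneity. ∎

### B.4 Proof of Lemma 4 (Guarantee for the MDP Solver)

The pair $(f/H,\ \gamma PV_f^*/H)$ is a candidate with zero residual, so it is consistent. The minimizer $q$ is therefore consistent too. Lemmas 2 and 3 give $\|g_q\|_\star\le140\alpha$. By Lemma 12, $\pi_q$ is $280\alpha$-optimal for $f/H$. Multiplying by $H$ proves the claim, since $280\alpha H=\tau$. ∎

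### B.5 Proof of Lemma 5 (Guarantee for Algorithm 3)

Step 1 is valid because all values lie in $[0,H]$. Condition on a buffer for which Lemma 4 holds, and let $\mathbb E_k$ condition on everything before rollout $k$. Truncation loses at most $\tau$, so
$$V^{\pi_k}_{c_i}(\rho)-y_i-\tau\le\mathbb E_k\ell_{k,i}\le V^{\pi_k}_{c_i}(\rho)-y_i .$$
Consider the $|I|+1$ sequences $(\ell_{k,i})_k$ and $(\langle\lambda_k,\ell_k\rangle)_k$. Each term is within $H$ of its conditional mean. By Azuma–Hoeffding, with probability at least $1-\delta/2$, the average of each sequence is within $\tau$ of the average of its conditional means.

Suppose some policy attains $\mathbf y$. Lemma 4 then gives $\mathbb E_k\langle\lambda_k,\ell_k\rangle\ge-2\tau$ for every $k$. By Fact (d),
$$\min_{i\in I}\frac1K\sum_k\ell_{k,i}\ge\frac1K\sum_k\langle\lambda_k,\ell_k\rangle-\tau\ge-4\tau,$$
so a policy is returned.

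Conversely, a returned mixture satisfies $V^{\bar\pi}_{c_i}(\rho)\ge y_i-5\tau$ for $i\in I$. A discarded index has a target no larger than that of its representative, and a value within $2\tau$ of it. Hence $\mathbf V^{\bar\pi}\ge\mathbf y-7\tau$.

The buffer costs $\tilde O(d^2H^3/\tau^2)$ samples. Since $\ln|I|=\tilde O(d)$, the remaining rollouts cost $\tilde O(dH^3/\tau^2)$. ∎

## C Proof of Theorem 7

With one constraint, bisection needs only logarithmically many rewards, so each can have its own design. Our solver combines the weighted designs of Kitamura et al. (2023) with variance-reduced value iteration (Sidford et al., 2018). Mixing two policies at a critical multiplier is classical (Beutler and Ross, 1985).

Write $\mathrm{Var}(V)=PV^2-(PV)^2$ and $V_Q=\max_aQ(\cdot,a)$.

### C.1 Regression

Given $\sigma$ and $N$, take $\tilde\rho$ and $G$ from Assumption 3. Draw $\lceil N\tilde\rho(z')\rceil$ next states at each support point $z'$, and let $\bar V(z')$ be the sample mean of $V$ there. Define
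$$\hat P_{\sigma,N}V(z):=\sigma(z)\sum_{z'}\tilde\rho(z')\,k(z,z')\frac{\bar V(z')}{\sigma(z')},\qquad k(z,z'):=\tilde\phi(z)^\top G^{-1}\tilde\phi(z').$$
This operator is linear, maps into $\mathcal L$, and uses $N+\tilde O(d)$ samples. We have $|k|\le2d$ and $\sum_{z'}\tilde\rho(z')k(z,z')^2\le2d$. In particular, $\|\hat P_{1,N}V\|_\infty\le\sqrt{2d}\,\|V\|_\infty$.

**Lemma 10.** *Fix $V$ with $\mathrm{Var}(V)\le\sigma^2$. Let $L\ge d\ln5+\ln(2/\delta)$ and $N\ge dL\|V\|_\infty^2/\min\sigma^2$. With probability at least $1-\delta$,*
$$|\hat P_{\sigma,N}V-PV|\le10\sqrt{dL/N}\ \sigma\quad\text{everywhere.}$$

*Proof.* Since $PV\in\mathcal L$, the estimator is unbiased. At a fixed $z$, the error divided by $\sigma(z)$ is a sum of independent centered terms. Their total variance is at most $2d/N$, and each is bounded by $4d\|V\|_\infty/(N\min\sigma)$. Bernstein's inequality bounds the absolute value of the sum by $(2+\frac83)\sqrt{dL/N}$, except with probability $2\exp(-L)$. Apply this at the $5^d$ points that Fact (c) provides for the space $\mathcal L/\sigma$. ∎

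### C.2 A Polynomial-Time MDP Solver

**Lemma 11.** *Let $f\in\mathcal L$ with $0\le f\le1$, and let $\tau\in(0,H]$. With probability at least $1-\delta$, a stationary deterministic $\tau$-optimal policy for $f$ can be found using $\tilde O(d^2H^3/\tau^2+d^2H^2)$ samples, $O(\log(2H/\tau))$ design calls and polynomial time.*

*Proof.* Let $\omega=\tau/(16H)$. We take $L=\tilde O(d)$ large enough for a union bound over all uses of Lemma 10 below.

**A coarse operator.** Let $N_0=\lceil200^2dLH^2\rceil$ and $\tilde P=\hat P_{1,N_0}$. Applied to $V/\|V\|_\infty$, Lemma 10 bounds the error on a fixed $V$ by $\|V\|_\infty/(20H)$.

Use this for $V=V_Q-V_{Q'}$, where $Q,Q'$ range over a net of radius $\omega/(120H\sqrt d)$ in the ball $\{Q\in\mathcal L:\|Q\|_\infty\le4H\}$. Since $\tilde P-P$ has operator norm at most $1+\sqrt{2d}$, all $Q,Q'$ in this ball satisfy
$$\|(\tilde P-P)(V_Q-V_{Q'})\|_\infty\le\frac{\|Q-Q'\|_\infty+\omega}{20H}. \tag{6}$$

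We run epochs with $D=H,H/2,\dots$, ending with the first $D\le\tau$. Thus $D\ge\tau/2$ throughout. An epoch starts from $Q_0\in\mathcal L$ with $\|Q_0-Q_f^*\|_\infty\le D$, and the first starts from $Q_0=0$. We show that it produces $Q\in\mathcal L$ with
$$\|Q-f-\gamma PV_Q\|_\star\le D/2. \tag{7}$$
By Lemma 12, this $Q$ can start the next epoch, and its greedy policy is $D$-optimal. Write $V_t=V_{Q_t}$, so that $\|V_0\|_\infty\le2H$.

**Weights.** Draw a fresh copy $P'$ of $\hat P_{1,N_0}$. Its errors on $V_0$ and $V_0^2$ are at most $0.1$ and $H/5$. Hence $\hat v=P'V_0^2-(P'V_0)^2$ is within $H$ of $\mathrm{Var}(V_0)$. The function $\sigma^2:=\max\{\hat v,0\}+H$ therefore satisfies
$$\sigma^2\ge\max\{\mathrm{Var}(V_0),H\},\qquad\sigma\le\sqrt{\mathrm{Var}(V_f^*)}+D+\sqrt{2H}.$$
Apply Lemma 9 to the candidate $(f/H,\gamma PV_f^*/H)$ and take expectations. Its residual is zero, so every policy and starting pair satisfy
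$$\mathbb E\sum_{t\ge0}\gamma^t\,\gamma^2\,\mathrm{Var}(V_f^*)(z_t)\le H^2 .$$
Cauchy–Schwarz now gives $\gamma\|\sigma\|_\star\le3H^{3/2}+HD$.

**An accurate reference.** Draw a fresh $\hat P=\hat P_{\sigma,N}$, where $N=O(dL(H^3/\tau^2+H^2))$ is chosen so that
$$10\sqrt{dL/N}\le\min\{\tau/(96H^{3/2}),\ 1/(16H)\}.$$
Lemma 10 applies to $V_0$, and the error $\chi:=\gamma(\hat P-P)V_0$ satisfies $\|\chi\|_\star\le D/8$.

**Iteration.** Compute
$$Q_{t+1}=f+\gamma\hat PV_0+\gamma\tilde P(V_t-V_0)=f+\chi+\gamma PV_t+\xi_t,\qquad\xi_t:=\gamma(\tilde P-P)(V_t-V_0).$$
Let $\bar Q=Q^*_{f+\chi}$, which is within $D/8$ of $Q_f^*$. We claim that $\|Q_t-\bar Q\|_\infty\le2D$ for all $t$. This holds at $t=0$. If it holds at $t$, then $\|Q_t\|_\infty\le4H$ and $\|Q_t-Q_0\|_\infty\le4D$. By (6), $\|\xi_t\|_\infty\le D/(4H)$. Thus $\|Q_{t+1}-\bar Q\|_\infty\le2\gamma D+D/(4H)\le2D$, which proves the claim.

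By (6) again, $a_t:=\|Q_{t+1}-Q_t\|_\infty$ satisfies $a_0\le4D$ and
$$a_{t+1}\le\Big(1-\frac{19}{20H}\Big)a_t+\frac{\omega}{20H}.$$
So $a_T\le\omega$ for $T=\lceil2H\ln(8H/\omega)\rceil$. The residual of $Q_T$ equals $(Q_T-Q_{T+1})+\chi+\xi_T$. Its $\star$-norm is at most $H\omega+D/8+D/4\le D/2$, which is (7).

All iterates are $d$-dimensional vectors, and $V_t$ is evaluated only at sampled states. This gives the running time. ∎

### C.3 The Feasibility Oracle by Bisection

Let $\tau=\Delta/4$, and preprocess $\mathbf y$ as in step 1 of Algorithm 3. To evaluate a multiplier $\lambda\in[0,1]$, use Lemma 11 to find a $\tau$-optimal policy $\pi_\lambda$ for $(1-\lambda)r+\lambda c_1$.

Next, average $\tilde O(H^2/\tau^2)$ fresh rollouts of length $\tilde O(H)$. By Hoeffding's inequality, this gives an estimate $(A_0(\lambda),A_1(\lambda))\in[-H,H]^2$ within $\tau$ of $\mathbf V^{\pi_\lambda}-\mathbf y$ in each coordinate. Let $\Gamma=A_1-A_0$, and propose a policy as follows.

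- If $\Gamma(0)\ge0$, propose $\pi_0$.
- Otherwise, if $\Gamma(1)\le0$, propose $\pi_1$.
- Otherwise, bisect to find $\lambda^-<\lambda^+\le\lambda^-+\tau/(2H)$ with $\Gamma(\lambda^-)<0\le\Gamma(\lambda^+)$. This needs no monotonicity of $\Gamma$. Propose the mixture of $\pi_{\lambda^-}$ and $\pi_{\lambda^+}$ whose weights make the average of $\Gamma$ zero, and average the estimates with the same weights.

Return the proposal if both its estimated coordinates are at least $-3\tau$, and FAIL otherwise. There are $O(\log(H/\tau))$ evaluations, and we divide the failure probability among them. A returned policy has value vector at least $\mathbf y-4\tau$.

Suppose $\mathbf y$ is attainable. Then $A_0(\lambda)+\lambda\Gamma(\lambda)\ge-2\tau$ at every evaluated $\lambda$. In the first two cases, both estimated coordinates are therefore at least $-2\tau$. In the third case, both equal the weighted average of $A_0(\lambda^\pm)+\lambda^-\Gamma(\lambda^\pm)$. This is at least $-2\tau-2H(\lambda^+-\lambda^-)\ge-3\tau$. So a policy is returned.

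Assumption 2 thus holds with $\tilde O(d^2H^3/\Delta^2+d^2H^2)$ samples. Algorithm 1 uses only $\Delta\le\varepsilon\le\sqrt H$, so the first term dominates. Theorem 1 completes the proof. ∎

## D Lower Bound: Proof of Theorem 8

We use the hypercube of actions from Weisz et al. (2022) and the safe branch from LYV. The new element is that the state actually visited is hidden among many noisier copies.

**Hard instance.** Let $l=\lfloor(d-5)/2\rfloor$ and $k=\lceil(d-5)/2\rceil\ge d/7$. The actions are $a\in\{\pm1\}^k$. The states are an initial state $o$, two absorbing states $\mathsf{safe}$ and $\mathsf{dead}$, and states $s_u$ for $u\in\{\pm1\}^l$.

An instance is indexed by $(v,\beta)\in\{\pm1\}^l\times\{\pm1\}^k$. A parameter $\theta\in(0,1/2]$ is fixed below.

- From $o$, actions with $a_1=1$ lead to $s_v$, and the other actions lead to $\mathsf{safe}$.
- From $(s_u,a)$, the next state is $\mathsf{dead}$ with probability $p(u,a)$ and $s_v$ otherwise. With $\mathrm{ham}$ denoting Hamming distance,
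$$p(u,a)=\frac1H\Big(1-\frac{\theta\langle\beta,a\rangle}{k}\Big)+\frac{\mathrm{ham}(u,v)}{2l}\ \in\ \Big[\frac1{2H},\frac34\Big].$$

Four feature coordinates indicate the two kinds of action at $o$ and the two absorbing states. The remaining coordinates equal $(1,u,a)$ at $(s_u,a)$ and zero elsewhere. Since $p$ is affine in $(u,a)$, this is a linear MDP of dimension $d$. Its features do not depend on $(v,\beta)$.

Let $r=1$ on the states $s_u$ and $r=0$ elsewhere. The best action at $s_v$ is $\beta$, with value $W^*=H/(1+\gamma(1-\theta))$. Put $R=\gamma W^*\in[H/3,H]$.

For a given policy, let $q$ be its probability of entering $s_v$, and let $\omega W^*$ be its value from there, conditional on entering. Then $\omega\le1$ and $V_r^\pi(o)=q\omega R$.

**A successful policy has $\omega$ close to one.** For relaxed feasibility, use the vacuous constraint $c_1\equiv1$, $b=0$. Success then implies
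$$1-\omega\le\xi:=3\varepsilon/H.$$

For strict feasibility, let $b=H/6$. Set $c_1=(b-\zeta)/R$ on the states $s_u$, $c_1=(b+\zeta)/(\gamma H)$ at $\mathsf{safe}$, and $c_1=0$ elsewhere. These values lie in $[0,1]$, and
$$V^\pi_{c_1}(o)-b=(1-2q)\zeta-q(1-\omega)(b-\zeta).$$
So the Slater constant is $\zeta$ and $\mathrm{OPT}=R/2$. An $\varepsilon$-optimal policy has $q\ge\frac12-3\varepsilon/H\ge\frac14$. If it is also feasible, then $b-\zeta\ge H/12$ gives
$$1-\omega\le\xi:=288\,\varepsilon\zeta/H^2 .$$

In each case set $\theta=16\xi$. The assumed parameter ranges ensure that $\theta\le1/2$.

**A successful policy reveals $\beta$.** Let $a^0,a^1,\dots$ be the actions that the policy takes after entering $s_v$, if it keeps observing $s_v$. Given the policy and $v$, their law does not depend on $\beta$. The performance-difference identity gives
$$1-\omega=\mathbb E\sum_{t\ge0}\gamma^t\prod_{i<t}\big(1-p(v,a^i)\big)\cdot\frac{2\gamma\theta}{H}\cdot\frac{\mathrm{ham}(a^t,\beta)}{k}.$$
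Since $p(v,\cdot)\le2/H$, the product of the discount and survival factors is at least $(1-3/H)^t$.

Draw an independent time $T$ with $\Pr(T=t)=\frac3H(1-\frac3H)^t$, and set $\hat\beta=a^T$. If $q=0$, choose $\hat\beta$ arbitrarily. Using $\gamma\ge7/8$, we get
$$1-\omega\ge\frac\theta2\cdot\frac{\mathbb E\,\mathrm{ham}(\hat\beta,\beta)}{k}.$$
A successful policy therefore has $\mathbb E\,\mathrm{ham}(\hat\beta,\beta)\le k/8$. Including the algorithm's failure probability, $\mathbb E\,\mathrm{ham}(\hat\beta,\beta)\le k/4$ on every instance.

**Information bound.** We may stop the algorithm after $N$ queries. Let $\mathbb P_{v,\beta}$ be the law of its transcript, including its internal randomness. Let $\beta^i$ be $\beta$ with coordinate $i$ flipped.

The probabilities that $\hat\beta_i$ is wrong under $\mathbb P_{v,\beta}$ and under $\mathbb P_{v,\beta^i}$ sum to at least $1-\mathrm{TV}(\mathbb P_{v,\beta},\mathbb P_{v,\beta^i})$. Averaging over uniform $(v,\beta,i)$, as in Assouad's lemma, shows that the mean total variation distance is at least $1/2$. By the inequalities of Pinsker and Jensen,
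$$\mathbb E_{v,\beta,i}\ \mathrm{KL}(\mathbb P_{v,\beta}\,\|\,\mathbb P_{v,\beta^i})\ge1/2. \tag{8}$$

Only queries at pairs $(s_u,a)$ contribute to the divergence. Flipping $\beta_i$ changes $p=p(u,a)$ to a value $p'$ with $|p-p'|=2\theta/(kH)$. One such query contributes at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{16\theta^2}{k^2H^2}\cdot\frac1{p'} .$$

*Arbitrary algorithms.* We always have $1/p'\le2H$. The chain rule and (8) give
$$N\ge\frac{k^2H}{64\,\theta^2}.$$

*Non-adaptive algorithms.* Now each queried $u$ is independent of $v$. If $\mathrm{ham}(u,v)\ge l/4$, then $1/p'\le8$. By Hoeffding's inequality, the opposite event has probability at most $\exp(-l/8)$. This is at most $1/H$ when $d\ge16\ln H+7$. Hence $\mathbb E_v[1/p']\le10$, and (8) gives
$$N\ge\frac{k^2H^2}{320\,\theta^2}.$$

Substituting $\theta=48\varepsilon/H$ and $\theta=4608\,\varepsilon\zeta/H^2$ yields the four bounds. ∎

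## E Supporting Lemmas

**Lemma 12.** *Let $Q$ and $f$ be bounded, and let $g=Q-f-\gamma PV_Q$. Then $\|Q-Q_f^*\|_\infty\le\|g\|_\star$, and a greedy policy for $Q$ is $2\|g\|_\star$-optimal for $f$ at every state.*

*Proof.* The function $Q$ solves the Bellman optimality equation for the reward $f+g$. So $Q=Q^*_{f+g}$, and its greedy policy is optimal for that reward. Changing the reward by $g$ changes every value and action-value of every policy by at most $\|g\|_\star$. ∎

We also use the following standard facts.

**(a) Nets.** Any subset of a ball of radius $R$ in a $p$-dimensional normed space contains an $\eta$-net of itself of size at most $(1+2R/\eta)^p$.

**(b) John's theorem.** Every $d$-dimensional normed space carries a Euclidean norm with $\|y\|\le\|y\|_2\le\sqrt d\,\|y\|$.

**(c) Norming points.** For a $d$-dimensional space of bounded functions, there are at most $5^d$ points $z_i$ such that $\|y\|_\infty\le2\max_i|y(z_i)|$ for every $y$ in the space. This follows by applying (a), with $\eta=1/2$, to the evaluation functionals in the dual unit ball.

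**(d) Multiplicative weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). For any $\ell_1,\dots,\ell_K\in[-H,H]^I$, the weights in Algorithm 3 satisfy
$$\sum_k\langle\lambda_k,\ell_k\rangle\le\min_{i\in I}\sum_k\ell_{k,i}+H\sqrt{2K\ln|I|}.$$
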